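# Differentiability and nondifferentiability for a friction problem with rough data in the isotropic linear elastic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the sensitivity analysis of the Tresca friction problem can be extended, for a smooth, homogeneous and isotropic elastic body in dimension two or three. When the friction surface has a flat part, we construct a smooth body force and a normal stress in BMO for which the solution with constant threshold $1-t$ has no right derivative at $t=0$, even weakly. Hence the friction functional need not be twice epi-differentiable, which answers a question of Bourdin, Caubet and Jacob de Cordemoy. The same failure occurs with zero normal stress and a threshold whose reciprocal lies in $\mathrm L^p$, for any given finite $p$. We then show that these examples are borderline. If the normal stress is locally in VMO and the threshold is a measurable function lying between two positive constants, then the solution has a right derivative along every $\mathrm L^2$-differentiable perturbation of the data, with no assumption on the solution. Both results are applied to the optimal control of the threshold.

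## 1 Introduction

**General context and motivation.** The displacement of an elastic body subject to Tresca friction is a Lipschitz function of the data. Whether it has directional derivatives is a more delicate matter, and an important one in optimal control. Bourdin, Caubet and Jacob de Cordemoy [5] studied this question for the problem

$$
\left\{\begin{aligned}
-\operatorname{div}(\mathrm{Ae}(u_t))&=f_t&&\text{in }\Omega,\\
u_t&=0&&\text{on }\Gamma_{\mathrm D},\\
\sigma_{\mathrm n}(u_t)&=h_t&&\text{on }\Gamma_{\mathrm N},\\
|\sigma_\tau(u_t)|\le g_t,\quad u_{t\tau}\cdot\sigma_\tau(u_t)+g_t|u_{t\tau}|&=0&&\text{on }\Gamma_{\mathrm N},
\end{aligned}\right.\tag{TP$_t$}
$$

with data in $\mathrm L^2$ and $g_t>0$ a.e. Their Theorem 2.25 identifies the derivative $u_0'$ as the solution to a tangential Signorini problem. It makes two hypotheses on the unknown $u_0$:

- The ratio $g_0/|u_{0\tau}|$ belongs to $\mathrm L^4$ on the slip set.
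- The friction functional is twice epi-differentiable, and its second-order epi-derivative can be computed under the integral sign.

Whether twice epi-differentiability holds in general is left open in [5, Remark 2.26].

**Objective and methodology.** We ask for which data both hypotheses can be dropped. Rough data matter here, because the thresholds in the control problem of [5] are merely bounded and measurable.

The obstruction comes from many small zones in which the slip is opposite to the surrounding direction. Such zones block a perturbation of size $t$ for some values of $t$ and have almost no effect for others. To exclude them, we reduce the problem to a nonlocal system on the boundary. This system satisfies a maximum principle on fields with values in a narrow cone. As a result, the slip can reverse at small scales only at a definite second-order cost.

**Main results.** The body is smooth, homogeneous and isotropic; the full framework is given in Section 2. Suppose first that $\Gamma_{\mathrm N}$ has a flat part. Theorem 2.3 provides fixed loads $f,h$ and thresholds $g_t=(1-t)g_0$ for which $(u_t-u_0)/t$ has no weak limit. The data can be chosen in any of the following classes:

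- **(a)** $g_0\equiv1$, $f\in\mathcal C^\infty(\overline\Omega)$ and $h\in\mathrm{BMO}$;
- **(b)** $h=0$, $f\in\mathrm L^2(\Omega)$, and $g_0$ Hölder continuous with $1/g_0\in\mathrm L^p$, where $p<\infty$ is prescribed;
- **(c)** $h=0$, and $f,g_0$ of class $\mathcal C^\infty$ with $g_0>0$ a.e.

Conversely, without any flatness, Theorem 2.12 shows that $u_0'$ exists whenever the data are differentiable in $\mathrm L^2$ and

$$
g_0\in\mathrm L^\infty(\Gamma_{\mathrm N}),\qquad 1/g_0\in\mathrm L^\infty(\Gamma_{\mathrm N}),\qquad h_0\in\mathrm{VMO}_{\mathrm{loc}}(\Gamma_{\mathrm N}).\tag{H}
$$

It also characterizes $u_0'$. By (a), VMO cannot be replaced with BMO. By (b), the boundedness of $1/g_0$ cannot be replaced with any finite integrability exponent. We do not settle the cases of general bounded normal stresses, unbounded thresholds or anisotropic materials.

**Application to an optimal control problem.** When the normal stress is locally in VMO, the control-to-state map of [5, Section 3] is directionally differentiable at every admissible control, and the cost has second directional derivatives. For a normal stress in BMO, both properties can fail along constant controls.

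**Novelty and relation to earlier work.** To our knowledge, the earlier sensitivity results for this friction law impose conditions on the solution. This applies to the dual approach [16, 17] and to the approach by epi-derivatives [3, 4, 5]. The related distributed $\mathrm L^1$ term is treated in [6, 7] under assumptions on level sets.

The closest negative result is due to Christof and Wachsmuth [8]. They used null sets of positive capacity to show that the dual constraint set is not polyhedric in $\mathrm H^{-1/2}$. This rules out a method of proof but does not decide differentiability. We borrow their use of such sets. We combine it with the blocking effect of many small obstacles [9] and with an alternation of scales, as in Shapiro's nondifferentiable projection [15]. In the positive part, the quasi-everywhere constraint and the truncation follow Mignot [12], and Proposition 2.10 uses the idea of Kato's inequality. The main new steps are the construction in Theorem 2.3 and Propositions 2.10 and 2.11.

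**Organization of the paper.** Subsection 2.1 introduces the second-order difference quotients. Subsection 2.2 contains the examples, and Subsection 2.3 the differentiability theorem. Section 3 deals with optimal control. The classical results that we use are stated in Appendix A.

## 2 Main results

Let $d\in\{2,3\}$ and $m:=d-1$. Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $\mathcal C^\infty$ boundary $\Gamma$ and outer normal $\mathrm n$. The set $\Gamma_{\mathrm N}$ is nonempty and relatively open. Its complement $\Gamma_{\mathrm D}$ is nonempty and has positive lower density at each of its points, as is the case for a Lipschitz interface. The material law is

$$
\mathrm{Ae}=2\mu\,\mathrm e+\frac{2\mu\nu}{1-2\nu}\operatorname{tr}(\mathrm e)\,\mathrm I,\qquad \mu>0,\quad -1<\nu<\tfrac12 .
$$

We equip $\mathrm H:=\{w\in\mathrm H^1(\Omega,\mathbb R^d)\mid w=0\text{ a.e. on }\Gamma_{\mathrm D}\}$ with the scalar product $\langle v,w\rangle:=\int_\Omega\mathrm{Ae}(v):\mathrm e(w)$ and the associated norm $\|\cdot\|$. We fix a bounded linear right inverse $\mathcal L$ of the trace operator.

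For $t\in[0,1)$, let $f_t\in\mathrm L^2(\Omega,\mathbb R^d)$ and $h_t,g_t\in\mathrm L^2(\Gamma_{\mathrm N})$, with $g_t>0$ a.e. Derivatives at $t=0$ are right derivatives. Define $F_t\in\mathrm H$ and $\Phi$ by

$$
\langle F_t,w\rangle=\int_\Omega f_t\cdot w+\int_{\Gamma_{\mathrm N}}h_tw_{\mathrm n},\qquad \Phi(t,w):=\int_{\Gamma_{\mathrm N}}g_t|w_\tau|,
$$

and set $\phi:=\Phi(0,\cdot)$. By [5, Propositions 2.13 and 2.14], the unique solution to (TP$_t$) is $u_t=\operatorname{prox}_{\Phi(t,\cdot)}(F_t)$.

### 2.1 Second-order difference quotients of the friction functional

The tangent field $q:=-\sigma_\tau(u_0)/g_0$ satisfies

$$
|q|\le1,\qquad q\cdot u_{0\tau}=|u_{0\tau}|,\qquad \langle F_0-u_0,w\rangle=\int_{\Gamma_{\mathrm N}}g_0\,q\cdot w_\tau .
$$

At a point of $\Gamma_{\mathrm N}$, and for a tangent vector $z$, put

$$
j_t(z):=g_0\,\frac{|u_{0\tau}+tz|-q\cdot(u_{0\tau}+tz)}{t^2},\qquad
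j(z):=\begin{cases}g_0\dfrac{|z|^2-(q\cdot z)^2}{2|u_{0\tau}|}&\text{if }u_{0\tau}\ne0,\\[2mm] 0&\text{if }u_{0\tau}=0\text{ and }q\cdot z=|z|,\\ +\infty&\text{otherwise.}\end{cases}
$$

Let $Q_t(w):=\int_{\Gamma_{\mathrm N}}j_t(w_\tau)$ and $Q(w):=\int_{\Gamma_{\mathrm N}}j(w_\tau)$. These functionals are convex and nonnegative. With the notation of Definition A.1,

$$
\Delta_t^2\Phi(u_0\mid F_0-u_0)(w)=Q_t(w)+\int_{\Gamma_{\mathrm N}}\frac{g_t-g_0}{t}\,\frac{|u_{0\tau}+tw_\tau|-|u_{0\tau}|}{t}.\tag{2.1}
$$

**Lemma 2.1.**

(i) *If $t_i\to0^+$ and $w_i\rightharpoonup w$ in $\mathrm H$, then $\liminf Q_{t_i}(w_i)\ge Q(w)$.*

(ii) *Suppose that $t\mapsto g_t\in\mathrm L^2(\Gamma_{\mathrm N})$ is differentiable at $0$ and that $Q_t$ Mosco epi-converges to some $\overline Q$. Then $\Phi$ is twice epi-differentiable at $u_0$ for $F_0-u_0$, with second-order epi-derivative $w\mapsto\overline Q(w)+\int_{\Gamma_{\mathrm N}}g_0'\,q\cdot w_\tau$.*

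*Proof.* Weak convergence in $\mathrm H$ implies strong convergence in $\mathrm L^2(\Gamma)$. Since $\liminf j_{t_i}(z_i)\ge j(z)$ whenever $z_i\to z$, Fatou's lemma gives (i).

If $w_t\rightharpoonup w$, the last quotient in (2.1), evaluated at $w_t$, converges in $\mathrm L^2$. Its limit is $q\cdot w_\tau$ on $\{u_{0\tau}\neq0\}$ and $|w_\tau|$ elsewhere. This limit equals $q\cdot w_\tau$ a.e. when $Q(w)<\infty$, hence by (i) when $\overline Q(w)<\infty$. This proves (ii). ∎

### 2.2 Three friction problems with a nondifferentiable solution

In this subsection $\Gamma_{\mathrm N}$ contains a nonempty open subset of a hyperplane. After a rigid motion and a dilation, $\Omega$ coincides in $B(0,10)$ with $\{(x,y)\in\mathbb R^m\times\mathbb R\mid y<0\}$, and $\Gamma\cap B(0,10)\subset\Gamma_{\mathrm N}$. We set $S:=(0,1)^m$, viewed as a subset of $\Gamma_{\mathrm N}$.

For $a\in(0,1/3]$, let $X\subset[0,1]$ be the Cantor set obtained by keeping, at each step, the two extreme intervals of relative length $a$. Put $\delta:=\log2/\log(1/a)$. Given an integer $L\ge1$, let $I_j$ be the union of the open gaps of generation $j\geq 1$ of $L^{-1}(X+\mathbb Z)$. Then

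$$
\Big|(0,1)\cap\bigcup_{i\ge j}I_i\Big|=(2a)^{j-1}.
$$

Let $\omega_j$ be the periodic function with mean one that is proportional to the indicator of the closed middle halves of these gaps.

**Lemma 2.2.** *There is a constant $C_a$, independent of $j$ and $L$, such that*

$$
\Big|\int_S(\omega_j(x_1)-1)\,v\Big|\le C_aL^{-1/2}\|v\|_{\mathrm H^{1/2}(\Gamma)}\qquad\text{for all }v\in \mathrm H^{1/2}(\Gamma).
$$

*Proof.* Let first $L=m=1$. The probability densities $\omega_j1_{(0,1)}$ give mass at most $Cr^\delta$ to every interval of length $r$. By Proposition A.3(iii), they are bounded in $\mathrm H^{-1/2}(\mathbb R)$. Poincaré's inequality then bounds the left-hand side by $C[v]_{\mathrm H^{1/2}(0,1)}$.

This Gagliardo seminorm is invariant under dilations. Summing over the $L$ periods and using the Cauchy–Schwarz inequality gives the claim for $m=1$. For $m=2$, integrate in $x_2$. ∎

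**Theorem 2.3.** *Assume that $\Gamma_{\mathrm N}$ contains a nonempty open subset of a hyperplane. In each of the classes* (a), (b), (c) *of the introduction, there exist $f,h,g_0$, with $0<g_0\le1$ a.e., such that the following holds for $f_t=f$, $h_t=h$ and $g_t=(1-t)g_0$:*

(i) *$u_{0\tau}$ is of class $\mathcal C^\infty$;*

(ii) *$t\mapsto\phi(u_t)$ has no derivative at $0$, and $(u_t-u_0)/t$ has no weak limit in $\mathrm H$;*

(iii) *neither $\Phi$ nor $\phi$ is twice epi-differentiable at $u_0$ for $F_0-u_0$.*

*Proof.* **Step 1: a bound independent of the data.** Consider any $f,h$ and any $0<g_0\le1$. The quotient $w_t:=(u_t-u_0)/t$ minimizes

$$
w\mapsto\tfrac12\|w\|^2+Q_t(w)-\frac{\phi(u_0+tw)-\phi(u_0)}t .
$$

Set

$$
D_t:=\frac{\phi(u_t)-\phi(u_0)}t=\int_{\Gamma_{\mathrm N}}g_0\,q\cdot w_{t\tau}+tQ_t(w_t).\tag{2.2}
$$

Comparison with $w=0$ gives $\frac12\|w_t\|^2+Q_t(w_t)\le D_t\le C\|w_t\|$. Hence

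$$
Q_t(w_t)+\|w_t\|_{\mathrm L^2(\Gamma)}+\|(w_t\cdot e_1)^+\|_{\mathrm H^{1/2}(\Gamma)}\le C_0,\tag{2.3}
$$

where $C_0$ does not depend on $f,h,g_0$. Comparison with an arbitrary $W\in\mathrm H$ gives

$$
D_t\ge\int_{\Gamma_{\mathrm N}}g_0\,q\cdot W_\tau-\tfrac12\|W\|^2-Q_t(W).\tag{2.4}
$$

**Step 2: the threshold.** Choose a continuous $1$-periodic function $\gamma_*$ with values in $[0,1]$, as follows.

- In case (a), take $a=1/3$ and $\gamma_*=1$.
- In case (b), take $a$ so small that $\delta(p+1)<1$, and $\gamma_*=\operatorname{dist}(\cdot,X+\mathbb Z)^\delta$. Then $\int_0^1\gamma_*^{-p}\le C\sum_j2^ja^{j(1-\delta p)}<\infty$.
- In case (c), take $a=1/3$ and a smooth $\gamma_*$ vanishing exactly on $X+\mathbb Z$.

Let $\bar\gamma>0$ be its mean. Fix a nonzero $b\in\mathcal C_c^\infty(S)$, with $b\ge0$, small enough that

$$
4c_0:=\bar\gamma\int_Sb-\tfrac12\|\mathcal L(be_1)\|^2>0 .
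$$

Put $\gamma(x):=\gamma_*(Lx_1)$. Choose first $L$, and then $j_1$, so large that

$$
\int_S\gamma b\ge\bar\gamma\int_Sb-c_0,\qquad C_aC_0L^{-1/2}\le\frac{c_0}2,\qquad 2(2a)^{j_1-1}\max b\le c_0,\qquad C_0(2a)^{\frac{j_1-1}2}\le\frac{c_0}2 .\tag{2.5}
$$

Take $\chi\in\mathcal C_c^\infty(B(0,10))$ with values in $[0,1]$ and equal to $1$ on $B(0,6)$. Define $g_0:=\chi\gamma+1-\chi$.

**Step 3: the slip and two sequences of parameters.** Suppose that $j_k$ has been chosen, and let $S_k:=\{x\in S\mid x_1\in I_{j_k}\}$. We make five successive choices.

1. Choose $s_k\in(0,1/k)$ such that $k\,s_k\,\omega_{j_k}\le\gamma$. This is possible because $\gamma$ has a positive minimum on the support of $\omega_{j_k}$.
2. Choose a smooth $v_k\ge0$ on $\mathbb R^m$, positive exactly on $S_k$, with $\|v_k\|_{\mathcal C^k}\le2^{-k}s_k$.
3. Choose a Lipschitz function $b_k$, with $0\le b_k\le b$ and $\|b_k-b\|_{\mathrm H^{1/2}}\le1/k$, that vanishes when $x_1$ is near an endpoint of $I_{j_1}\cup\dots\cup I_{j_k}$. This is possible because finite sets have zero capacity in $\mathrm H^{1/2}(\mathbb R)$.
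4. Choose $t_k\in(0,1/k)$ such that $t_kb_k\le v_i$ on $S_i$ for all $i\le k$. This is possible because each $S_i\cap\operatorname{supp}b_k$ is compact.
5. Choose $j_{k+1}>j_k$ such that $(2a)^{j_{k+1}-1}\le t_k/k$.

Let $v:=\sum_kv_k\in\mathcal C_c^\infty(\mathbb R^m)$ and $S_\infty:=\bigcup_kS_k$. Let $\varsigma(x_1)$ equal $-1$ on $\bigcup_kI_{j_k}$ and $1$ elsewhere.

**Step 4: the loads.** We construct $u_0\in\mathrm H$ such that

$$
u_{0\tau}=-ve_1,\qquad\sigma_\tau(u_0)=-g_0q,\qquad q=\varsigma e_1\ \text{ on }S,\qquad|q|<1\ \text{ a.e. on }\Gamma_{\mathrm N}\setminus S .\tag{2.6}
$$

Then $u_0$ solves (TP$_0$) with $f:=-\operatorname{div}(\mathrm{Ae}(u_0))$ and $h:=\sigma_{\mathrm n}(u_0)$. We use the fact that prescribing the trace and the traction of a field amounts to prescribing its trace and its normal derivative.

In case (a), let

$$
\psi(x):=\Big(\int_0^{x_1}\varsigma\,1_{(0,1)}\Big)\cos\Big(\tfrac12\min\{\operatorname{dist}(x,S),\pi\}\Big),\qquad q:=\nabla\psi .
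$$

The function $\psi$ is Lipschitz and supported in $B(0,5)$, and $q=\varsigma e_1$ on $S$. Where $\varrho:=\operatorname{dist}(x,S)$ lies in $(0,\pi)$, the two terms given by the product rule are orthogonal. Hence $|q|^2\le\cos^2(\varrho/2)+\frac14\sin^2(\varrho/2)<1$ there.

Let $\Psi$ be the Poisson extension of $\psi$ to $\{y<0\}$. A direct computation shows that

$$
U:=\frac{y\nabla\Psi-(3-4\nu)\Psi e_d}{2\mu(1-2\nu)}
$$

solves the homogeneous Lamé system and satisfies, on $\{y=0\}$,

$$
U_\tau=0,\qquad\sigma_\tau(U)=-\nabla\psi,\qquad\sigma_{\mathrm n}(U)=-\frac{2(1-\nu)}{1-2\nu}(-\Delta)^{1/2}\psi .
$$

The last function is a sum of Riesz transforms of bounded functions, so it lies in $\mathrm{BMO}\cap\mathrm L^2$. Outside $B(0,5)$, the field $U$ is smooth up to the boundary and has zero trace. Thus $\chi U$ has a smooth body force, and its traction is $\chi$ times that of $U$. We obtain $u_0$ by adding to $\chi U$ a smooth field with trace $-ve_1$ and zero traction.

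In cases (b) and (c), let $q:=\zeta\varsigma e_1$, where $\zeta\in\mathcal C_c^\infty(B(0,5))$ takes values in $[0,1]$ and equals $1$ exactly on $\overline S$.

In case (b), $\gamma\varsigma$ is a sum of functions of $x_1$ carried by distinct gaps. Those of generation $j$ have squared $\mathrm H^{1/2}$ seminorm $O(a^{2\delta j})=O(4^{-j})$. The squared seminorm of such a sum is at most twice the sum of the squared seminorms, so $g_0q\in\mathrm H^{1/2}$. In case (c), $\gamma$ vanishes to infinite order on the Cantor set and $\varsigma$ is constant on each gap, so $g_0q$ is smooth.

We take for $u_0$ a field with trace $-ve_1$ and traction $-g_0q$. It can be chosen in $\mathrm H^2(\Omega)$ in case (b) and in $\mathcal C^\infty(\overline\Omega)$ in case (c). In both cases $h=0$.

**Step 5: the sequence $(t_k)$.** Let $W_k:=\mathcal L(b_ke_1)$. By (2.6) and the choice of $t_k$, the integrand $j_{t_k}(b_ke_1)$ vanishes outside $\bigcup_{i>k}S_i$. On that set it is at most $2\max b/t_k$. Hence $Q_{t_k}(W_k)\le2\max b/k$. Since $W_k\to\mathcal L(be_1)$, inequalities (2.4) and (2.5) give

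$$
\liminf_kD_{t_k}\ge\int_S\gamma\varsigma b-\tfrac12\|\mathcal L(be_1)\|^2\ge2c_0 .
$$

**Step 6: the sequence $(s_k)$.** Let $z_k:=(w_{s_k}\cdot e_1)^+$. On $S_k$ we have

$$
j_{s_k}(w_{s_k\tau})\ge\frac{2\gamma}{s_k}\Big(w_{s_k}\cdot e_1-\frac{v_k}{s_k}\Big)^+\ge2k\,\omega_{j_k}(z_k-2^{-k}).
$$

By (2.3), $\int_S\omega_{j_k}z_k\to0$. Lemma 2.2 and (2.5) then give $\limsup_k\int_Sz_k\le c_0/2$. By (2.3) and (2.5), we also have $\int_{S_\infty}|w_{s_k}|\le c_0/2$. Finally,

$$
\int_{\Gamma_{\mathrm N}\setminus S}g_0(1-|q|)\,|w_{t\tau}|\le tQ_t(w_t)\longrightarrow0 .
$$

So $w_{t\tau}\to0$ in measure on $\Gamma_{\mathrm N}\setminus S$, and therefore in $\mathrm L^1$ there by (2.3). Inserting these three estimates in (2.2) gives $\limsup_kD_{s_k}\le c_0$.

Thus $D_t$ has no limit, and by (2.2) $w_t$ has no weak limit. The functionals (2.1) vanish at $0$ and are bounded below by $-C\|w\|$, so any Mosco limit would be proper. Theorem A.2 and Lemma 2.1(ii) now give (iii). ∎

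**Remark 2.4.** These examples satisfy the three hypotheses on the data in [5, Theorem 2.25]. They do not contradict that theorem, since its two hypotheses on $u_0$ fail. In particular $\int_{S_k}g_0/|u_{0\tau}|\ge k2^k$.

### 2.3 Sensitivity analysis at a bounded measurable threshold

From now on (H) is assumed, and $\Gamma_{\mathrm N}$ need not have a flat part. We write $(v)_{x,r}$ for the mean of $v$ over the ball $B(x,r)\subset\mathbb R^m$, and

$$
\operatorname{osc}(v;x,r):=\big(|v-(v)_{x,r}|^3\big)_{x,r}^{1/3},\qquad B_T:=B(0,T).
$$

#### 2.3.1 A nonlocal system on the boundary

Let $\Lambda$ be the Fourier multiplier acting on fields $\mathbb R^m\to\mathbb R^m$ with symbol

$$
\Lambda(\xi)=\mu\Big(|\xi|\,\mathrm I+\frac\nu{1-\nu}\,\frac{\xi\otimes\xi}{|\xi|}\Big)=\int_{\mathbb R^m}K(y)\,(1-\cos\xi\cdot y)\,\mathrm dy .\tag{2.7}
$$

Here

$$
K(y)=\frac{\mu}{\pi(1-\nu)\,y^2}\quad(m=1),\qquad K(y)=\frac\mu{2\pi(1-\nu)|y|^3}\Big((1-2\nu)\,\mathrm I+3\nu\,\frac{y\otimes y}{|y|^2}\Big)\quad(m=2),
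$$

as one checks in polar coordinates. This is the classical kernel of planar shear cracks. It is positive definite because $-1<\nu<1/2$.

Near any point of $\Gamma_{\mathrm N}$, choose coordinates in which the metric is $\varrho^2\mathrm dx^2$: arc length if $m=1$, isothermal coordinates if $m=2$. Tangent vectors are written in the orthonormal frame $(\varrho^{-1}\partial_i)$. Let $\chi\in\mathcal C_c^\infty(\mathbb R^d)$ take values in $[0,1]$, with $\Gamma\cap\operatorname{supp}\chi$ contained in the chart and in $\Gamma_{\mathrm N}$. Assume that $\chi=1$ on a coordinate ball $O$ around the point. We call $O$ a *patch*, and we regard $u:=\chi u_{0\tau}$ and $g:=\varrho\chi g_0$ as compactly supported functions on $\mathbb R^m$. The function $g$ is bounded, and $g\ge g_*>0$ on $O$.

**Lemma 2.5.** *We have $u\in\mathrm H^1(\mathbb R^m)$ and*

$$
\Lambda u+gq=\ell,\qquad\ell\in(\mathrm{VMO}\cap\mathrm L^3)+\mathrm H^{1/2},\qquad\nabla u\in(\mathrm{BMO}\cap\mathrm L^3)+\mathrm H^{1/2}.\tag{2.8}
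$$

*In particular $u\in\mathrm W^{1,3}$, and $u_{0\tau}$ is continuous on $\Gamma_{\mathrm N}$.*

*Proof.* The field $\chi u_0$ has a body force in $\mathrm L^2$. Its traction on $\Gamma$ is $\chi(h_0\mathrm n-g_0q)$ modulo $\mathrm H^{1/2}$. Subtract the field in $\mathrm H^2\cap\mathrm H_0^1$ with the same body force. With the notation of Proposition A.4, we find

$$
\mathcal D(\chi u_0|_\Gamma)=\chi(h_0\mathrm n-g_0q)\quad\text{modulo }\mathrm H^{1/2}(\Gamma).
$$

Ellipticity gives $\chi u_0|_\Gamma\in\mathrm H^1(\Gamma)$. In the chart, $\mathcal D-\varrho^{-1}\mathcal D_0$ has order zero, and $\mathcal D_0$ is smoothing away from the support of its argument. Hence $\mathcal D_0(\chi u_0)=\varrho\chi(h_0\mathrm n-g_0q)$ modulo $\mathrm H^{1/2}(\mathbb R^m)$.

Formula (A.1) gives the equation in (2.8), where $\ell$ equals a multiple of $\mathcal R(\varrho\chi h_0)$ modulo $\mathrm H^{1/2}$. Since $\nabla u=\nabla\Lambda^{-1}(\ell-gq)$, the two inclusions follow from the properties of multipliers recalled in Subsection A.2. Finally $\mathrm H^{1/2}\subset\mathrm L^3$, because $m\le2$. ∎

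We need a version of $\Lambda$ that keeps a positive kernel and acts on fields with almost linear growth. Let $\kappa\in\mathcal C_c^\infty(B_1)$ be an even probability density and let $\kappa_s:=s^{-m}\kappa(\cdot/s)$. For $\alpha,\theta\in(0,1/2]$ and a unit vector $e$, define

$$
\bar\kappa:=\int_1^\infty\kappa_s\,\frac{\alpha\,\mathrm ds}{s^{1+\alpha}},\qquad\widetilde\Lambda z:=\Lambda z-\bar\kappa*\Lambda z,\qquad\mathcal C_e:=\{z\in\mathbb R^m\mid|z-(z\cdot e)e|\le\theta\,z\cdot e\}.
$$

The operator $\widetilde\Lambda$ is symmetric and bounded from $\mathrm H^1$ to $\mathrm L^2$.

**Lemma 2.6.** *One can fix $\alpha$ and $\theta$ so that the following holds.*

(i) *For $z\in\mathrm H^1$, we have $\widetilde\Lambda z=\lim_{\varepsilon\to0}\int_{|y|>\varepsilon}\widetilde K(y)\,(z-z(\cdot+y))\,\mathrm dy$ in $\mathrm L^2$, where $\widetilde K$ is even and $|\widetilde K(y)|\le C|y|^{-m-1}\min(1,|y|^{-\alpha})$.*

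(ii) *If $z\in\mathrm H^1$ takes its values in $\mathcal C_e$, then $e\cdot\widetilde\Lambda z\le0$ a.e. on $\{z=0\}$.*

*Proof.* The operator $\kappa_s*\Lambda$ is the convolution with $K_s=s^{-m-1}K_1(\cdot/s)$. The function $K_1$ is even and bounded, has integral zero, and equals $-K*\kappa$ for $|y|\ge2$. Therefore

$$
K(y)+K_s(y)=K(y)1_{\{|y|\le s\}}+O\big(s(s+|y|)^{-m-2}\big).
$$

The kernel of $\widetilde\Lambda$ is $\widetilde K=\int_1^\infty(K+K_s)\,\alpha s^{-1-\alpha}\mathrm ds$. Integration gives

$$
\widetilde K(y)=\min(1,|y|^{-\alpha})\Big(K(y)+O\big(\alpha|y|^{-m-1}\big)\Big),
$$

uniformly for $\alpha\le1/2$. The symbols of the truncated operators are bounded by $C|\xi|$ and converge pointwise, which proves (i).

Since $K$ is positive definite, small values of $\alpha$ and $\theta$ ensure that $e\cdot\widetilde K(y)z\ge0$ for all $y$, all $e$ and all $z\in\mathcal C_e$. Together with (i), this gives (ii). ∎

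#### 2.3.2 Persistence of the slip direction

Fix $w\in\mathrm H$ with $Q(w)<\infty$. In a patch we keep the letter $w$ for the precise representative of $\chi w_\tau\in\mathrm H^{1/2}(\mathbb R^m)$.

**Definition 2.7** (Regular set). A compact set $G\subset O$ is *regular* if $w|_G$ is continuous and nowhere zero, and if:

- **(R1)** $(|w-w(x)|)_{x,r}+r^{1-m}\int_{B(x,r)}j(w)+\operatorname{osc}(\ell;x,r)\to0$ as $r\to0$, uniformly for $x\in G$;
- **(R2)** $\operatorname{osc}(\nabla u;x,r)+\operatorname{osc}(\ell;x,r)$ is bounded for $x\in G$ and $r>0$.

**Lemma 2.8.** *There are open sets $U$ of arbitrarily small capacity such that $w$ is continuous on $O\setminus U$ and every compact subset of $\{x\in O\setminus U\mid w(x)\ne0\}$ is regular.*

*Proof.* Apply Proposition A.3(i) to $w$ and to the $\mathrm H^{1/2}$ summands in (2.8), and Proposition A.3(ii) to $j(w)1_O$. The BMO and VMO summands are handled by the John–Nirenberg inequality. For $r$ bounded away from zero, (R2) follows from the $\mathrm L^3$ bounds. ∎

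Fix a regular set $G$. Constants may now depend on $G$, $w$ and the data. For $x\in G$, set

$$
e(x):=\frac{w(x)}{|w(x)|},\qquad\rho(x,r):=\big(|q-e(x)|\big)_{x,r},\qquad M_{x,r}:=(\nabla u)_{x,r}.
$$

We use $\rho$ only for $r<\operatorname{dist}(G,\partial O)$, where it is continuous in $(x,r)$. By (R2) and Morrey's inequality,

$$
|u(y)-u(y')-M_{x,r}(y-y')|\le Cr^{2/3}|y-y'|^{1/3}\qquad\text{for }y,y'\in \overline{B(x,r)},\tag{2.9}
$$

$$
|M_{x,r}-M_{x',r'}|\le C\log(4r/r')\qquad\text{for }x,x'\in G,\ |x-x'|\le r,\ r'\le2r .\tag{2.10}
$$

**Lemma 2.9.** *There is $\eta_0>0$ with the following property. Let $x\in G$ and $r>0$ satisfy $|u(x)|\le r$ and $\rho(x,r)\le\eta_0$, and put $\tilde u(y):=u(x+ry)/r$. Then, for all $T\ge1$,*

$$
T^{-1}\sup_{B_T}|\tilde u|+\big(|\nabla\tilde u|^3\big)_{0,T}^{1/3}\le C\log(2T).\tag{2.11}
$$

*If moreover $\rho(x,Tr)\le\eta\le\eta_0$, then*

$$
|\{\tilde u\notin\mathcal C_{e(x)}\}\cap B_T|\le C\eta T^m,\qquad\sup_{B_T}\operatorname{dist}(\tilde u,\mathcal C_{e(x)})\le C\eta^{1/6}\,T\log(2T).\tag{2.12}
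$$

*Proof.* Write $e=e(x)$. At a.e. point of $O$ where $u\notin\mathcal C_e$, we have $q=u/|u|$ and thus $|q-e|\ge c>0$. This gives the first inequality in (2.12).

For small $\eta_0$, it follows that $\tilde u(y)$ and $\tilde u(-y)$ both belong to $\mathcal C_e$ on at least half of $B_1$. By (2.9), $|\tilde u(y)-M_{x,r}y|\le C$ on $B_1$. On that half we therefore have

$$
|\tilde u(y)|\le2\,(\tilde u(y)+\tilde u(-y))\cdot e\le C,
$$

and so $|M_{x,r}y|\le C$. This forces $|M_{x,r}|\le C$. Now (2.11) follows from (R2), (2.9) and (2.10).

Finally, every point of $B_T$ lies within distance $C\eta^{1/m}T$ of a point of $B_T$ where $\tilde u\in\mathcal C_e$. Morrey's inequality and (2.11) give the second inequality in (2.12). ∎

**Proposition 2.10.** *For every sufficiently small $\eta>0$, there is $\varepsilon>0$ with the following property. If $x\in G$, $R\le\varepsilon$ and $\rho(x,R)\le\varepsilon$, then:*

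(i) *$\rho(x,r)\le\eta$ for all $r>0$ such that $|u(x)|\le r\le R$;*

(ii) *$u(x)\cdot w(x)>0$ if $0<|u(x)|\le R$.*

*Proof.* Assertion (ii) follows from (i) and (2.12), applied with $r=|u(x)|$ and $T=1$.

Suppose that (i) fails for every $\varepsilon$. Taking the largest radius at which $\rho$ equals $\eta$, we obtain $x_i\in G$ and $0<r_i<R_i\to0$ such that

$$
|u(x_i)|\le r_i,\qquad\rho(x_i,r_i)=\eta,\qquad\rho(x_i,\cdot)\le\eta\ \text{ on }[r_i,R_i],\qquad\rho(x_i,R_i)\to0 .
$$

Since $\eta\le(R_i/r_i)^m\rho(x_i,R_i)$, we have $T_i:=R_i/r_i\to\infty$.

Set $e_i:=e(x_i)$ and $u_i(y):=u(x_i+r_iy)/r_i$. Let $g_i,q_i,\ell_i,w_i$ be the compositions of $g,q,\ell,w$ with $y\mapsto x_i+r_iy$. Then $\Lambda u_i+g_iq_i=\ell_i$, and Lemma 2.9 applies to $u_i$. Put $E_i:=\{u_i\cdot e_i<0\}$. The constants below do not depend on $\eta$.

**Step 1: the field $q_i$ is almost parallel to $e_i$.** Fix $T\ge1$. By (R1) and the lower bound on $g_0$,

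$$
w_i-w(x_i)\to0\ \text{ in }\mathrm L^1(B_T),\qquad\int_{B_T\cap\{u_i\ne0\}}\frac{|w_i|^2-(q_i\cdot w_i)^2}{|u_i|}\to0 .
$$

The fields $u_i$ are uniformly bounded on $B_T$ by (2.11), and $|w(x_i)|\ge\min_G|w|>0$. On $B_T\cap\{u_i=0\}$ we have $q_i\cdot w_i=|w_i|$ a.e., because $Q(w)<\infty$. Consequently

$$
q_i-(1-2\cdot1_{E_i})\,e_i\to0\quad\text{in }\mathrm L^1(B_T).\tag{2.13}
$$

In particular $|E_i\cap B_1|\to\eta|B_1|/2$. Moreover, the set $D_i:=\{u_i\notin\mathcal C_{e_i}\cup(-\mathcal C_{e_i})\}$ satisfies $|D_i\cap B_T|\to0$.

**Step 2: decomposition of $u_i$.** Let $P_i(z)$ be the sum of $(z\cdot e_i)^+e_i$ and of the projection of $z-(z\cdot e_i)e_i$ onto the closed ball of radius $\theta(z\cdot e_i)^+$ centered at $0$. The maps $P_i$ are uniformly Lipschitz retractions onto $\mathcal C_{e_i}$, and they vanish on $\{z\cdot e_i\le0\}$. Write

$$
u_i=u_i^+-u_i^-+u_i^0,\qquad u_i^\pm:=P_i(\pm u_i).
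$$

Then $u_i^+=0$ on $E_i$, $u_i^-=0$ off $E_i$, and $u_i^0=0$ off $D_i$. Hence

$$
|u_i^0|+|\nabla u_i^0|\le C(|u_i|+|\nabla u_i|)\,1_{D_i}\quad\text{a.e.}
$$

By (2.11) and Hölder's inequality, $u_i^0\to0$ in $\mathrm H^1(B_T)$ for every $T$. Cut $u_i^0$ off at a large radius $T$. By (2.11) and Lemma 2.6(i), the outer part contributes $O(T^{-\alpha}\log T)$ to $\widetilde\Lambda u_i^0$ on $B_2$. Therefore $\widetilde\Lambda u_i^0\to0$ in $\mathrm L^2(B_2)$.

**Step 3: the averaged terms.** By (R2), $\|\ell_i-\kappa_s*\ell_i\|_{\mathrm L^1(B_2)}\le C\log(2s)$ for $s\ge1$. By (R1), this norm tends to $0$ for each fixed $s$. Dominated convergence gives $\ell_i-\bar\kappa*\ell_i\to0$ in $\mathrm L^1(B_2)$.

On $B_{T_i}$ we have $g_i\,q_i\cdot e_i\ge g_*-C|q_i-e_i|$. For $1\le s\le T_i/3$ and small $\eta$, it follows that

$$
e_i\cdot\kappa_s*(g_iq_i)\ge g_*-C\rho(x_i,3sr_i)\ge g_*/2\quad\text{on }B_2 .
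$$

The values $s>T_i/3$ have total weight $(T_i/3)^{-\alpha}\to0$. Hence $e_i\cdot\bar\kappa*(g_iq_i)\ge0$ on $B_2$ for large $i$.

**Step 4: conclusion.** The equation and Steps 2 and 3 give

$$
\widetilde\Lambda u_i^-=\widetilde\Lambda u_i^++g_iq_i-\bar\kappa*(g_iq_i)+o(1)\quad\text{in }\mathrm L^1(B_2).
$$

On $E_i$ we use Lemma 2.6(ii) for $u_i^+$, together with (2.13) and Step 3. Off $E_i$ we apply Lemma 2.6(ii) directly to $u_i^-$. We obtain

$$
e_i\cdot\widetilde\Lambda u_i^-\le-g_*1_{E_i}+o(1)\quad\text{a.e. on }B_2,
$$

where the error tends to $0$ in $\mathrm L^1(B_2)$.

Test this inequality with $\varphi\in\mathcal C_c^\infty(B_2)$, where $\varphi\ge0$ and $\varphi=1$ on $B_1$. Since $|\widetilde\Lambda(\varphi e_i)(y)|\le C(1+|y|)^{-m-1-\alpha}$,

$$
g_*|E_i\cap B_1|\le C\int_{\mathbb R^m}\frac{|u_i^-(y)|}{(1+|y|)^{m+1+\alpha}}\,\mathrm dy+o(1).
$$

Now $|u_i^-|\le C\operatorname{dist}(u_i,\mathcal C_{e_i})$. By (2.12),

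$$
\int_{B_T}|u_i^-|\le C\eta^{7/6}\,T^{m+1}\log(2T)\qquad\text{for }1\le T\le T_i .
$$

The region $|y|>T_i/2$ contributes $o(1)$ by (2.11). Summing over dyadic $T$ and letting $i\to\infty$ gives $\eta\le C\eta^{7/6}$. This is impossible for small $\eta$. ∎

#### 2.3.3 Twice epi-differentiability and the derivative of the solution

Let $\mathcal K$ be the set of all $w\in\mathrm H$ such that

$$
\operatorname*{ap\,lim}_{s'\to s}q(s')=\frac{w_\tau(s)}{|w_\tau(s)|}\quad\text{for quasi-every }s\in\Gamma_{\mathrm N}\text{ with }u_{0\tau}(s)=0\text{ and }w_\tau(s)\ne0 .\tag{2.14}
$$

Here ap lim is the approximate limit. In a patch, the equality in (2.14) means that $\rho(x,r)\to0$ as $r\to0$.

**Proposition 2.11.** *If $t_i\to0^+$, $w_i\rightharpoonup w$ in $\mathrm H$ and $\sup_iQ_{t_i}(w_i)<\infty$, then $w\in\mathcal K$.*

*Proof.* Lemma 2.1 gives $Q(w)<\infty$. By Lemma 2.8 we may work on a regular set $G$. By Proposition 2.10(i), it suffices to prove that $\liminf_{r\to0}\rho(x,r)=0$ quasi-everywhere on $G\cap\{u=0\}$.

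If this fails, then for some small $\delta>0$ the compact set

$$
Z:=\{x\in G\mid u(x)=0,\ \rho(x,r)\ge\delta\text{ for all }r\in(0,\delta]\}
$$

has positive capacity. By Proposition A.3(iii), it carries a nonzero positive measure $\omega\in\mathrm H^{-1/2}$. Using Egorov's theorem, we shrink $Z$ and restrict $\omega$ so that

$$
\mathcal W(r):=\sup_{x\in Z}\int_0^r\frac{\omega(B(x,s))}{s^m}\,\mathrm ds\longrightarrow0\quad\text{as }r\to0 .
$$

**Step 1: a density estimate.** Let $N(x,r):=1+|M_{x,r}|$, with the operator norm. We claim that

$$
\omega(B(x,r))\le C\,\mathcal W(2r)\,\frac{r^{m-1}}{N(x,r)}\qquad\text{for }x\in Z.\tag{2.15}
$$

Write $N=N(x,r)$, $M=M_{x,r}$ and $B=B(x,r)$. If $N$ is below a fixed constant, (2.15) follows by integrating over $s\in(r,2r)$ in the definition of $\mathcal W$. So let $N$ be large.

For $y,y'\in Z\cap B$, estimates (2.9) and (2.10) and the equalities $u(y)=u(y')=0$ give

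$$
|M(y-y')|\le C|y-y'|\log\frac{4r}{|y-y'|}.
$$

This is at most $\frac12|M||y-y'|$ when $|y-y'|\ge\mathrm e^{-cN}r$, where $c>0$ is a small constant. Let $\xi$ be a right singular vector of $M$ for its largest singular value, with $|\xi|=1$. Such pairs satisfy $|\xi\cdot(y-y')|\le\frac12|y-y'|$.

Let $s\in(\mathrm e^{-cN}r,r)$. Projecting onto $\xi^\perp$, we see that an $s$-separated subset of $Z\cap B$ has at most $C(r/s)^{m-1}$ points. Hence $Z\cap B$ splits into that many pieces, each contained in a ball of radius $s$. The Cauchy–Schwarz inequality yields

$$
\omega(B)^2\le C\,(r/s)^{m-1}\int_B\omega(B(y,2s))\,\mathrm d\omega(y).
$$

Integration against $\mathrm ds/s$ gives $cN\omega(B)^2\le Cr^{m-1}\mathcal W(2r)\,\omega(B)$, which is (2.15).

**Step 2: a covering argument.** Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Fix a small $\varepsilon>0$ and put

$$
Z_i:=\{x\in Z\mid\mathcal M(w_i-w)(x)\le\varepsilon\}.
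$$

For $x\in Z_i$, choose $r\in(0,\varepsilon t_i]$ such that $rN(x,r)=\varepsilon t_i$. This is possible by continuity and (2.10). By (2.9), $|u|\le C\varepsilon t_i$ on $B(x,r)$.

The function $z\mapsto|z|-q\cdot z$ is $2$-Lipschitz, and its value at $w(x)$ is at least $\frac12|w(x)||q-e(x)|^2$. With $z=u/t_i+w_i$, Jensen's inequality and (R1) give

$$
(|z|-q\cdot z)_{x,r}\ge\tfrac12\delta^2\min_G|w|-C\varepsilon-o(1).
$$

For small $\varepsilon$ and large $i$, we deduce that

$$
\int_{B(x,r)}j_{t_i}(w_i)\ge\frac{c\,r^m}{t_i}=c\,\varepsilon\,\frac{r^{m-1}}{N(x,r)}.
$$

By (2.10), $N(x,5r)$ and $N(x,r)$ are comparable. Vitali's covering lemma and (2.15) therefore give

$$
\omega(Z_i)\le C\varepsilon^{-1}\,\mathcal W(10\varepsilon t_i)\,Q_{t_i}(w_i)\longrightarrow0 .
$$

**Step 3: the remaining points.** The operator $\mathcal M$ is sublinear, commutes with translations and is bounded on $\mathrm L^2$. As in [11], it follows that

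$$
\|\mathcal Mv(\cdot+y)-\mathcal Mv\|_{\mathrm L^2}\le C\|v(\cdot+y)-v\|_{\mathrm L^2},
$$

so $\mathcal M$ is bounded on $\mathrm H^{1/2}$. Since $w_i\to w$ in $\mathrm L^2$, we get $\mathcal M(w_i-w)\rightharpoonup0$ in $\mathrm H^{1/2}$. Maximal functions are lower semicontinuous, so mollification and Fatou's lemma give

$$
\varepsilon\,\omega(Z\setminus Z_i)\le\int\mathcal M(w_i-w)\,\mathrm d\omega\le\langle\omega,\mathcal M(w_i-w)\rangle_{\mathrm H^{-1/2}\times\mathrm H^{1/2}}\longrightarrow0 .
$$

Thus $\omega(Z)=0$, a contradiction. ∎

**Theorem 2.12.** *Assume* (H), *and assume that the maps $t\mapsto f_t$, $t\mapsto h_t$ and $t\mapsto g_t$ are differentiable at $0$ in $\mathrm L^2$. Then $\Phi$ is twice epi-differentiable at $u_0$ for $F_0-u_0$, with*

$$
\mathrm D_e^2\Phi(u_0\mid F_0-u_0)(w)=Q(w)+\iota_{\mathcal K}(w)+\int_{\Gamma_{\mathrm N}}g_0'\,q\cdot w_\tau ,
$$

*where $\iota_{\mathcal K}$ is $0$ on $\mathcal K$ and $+\infty$ elsewhere. The map $t\mapsto u_t\in\mathrm H$ is differentiable at $0$, and $u_0'$ is the unique minimizer over $\mathcal K$ of*

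$$
w\mapsto\tfrac12\|w\|^2+Q(w)+\int_{\Gamma_{\mathrm N}}g_0'\,q\cdot w_\tau-\int_\Omega f_0'\cdot w-\int_{\Gamma_{\mathrm N}}h_0'\,w_{\mathrm n}.\tag{2.16}
$$

*Proof.* By Lemma 2.1(ii) and Theorem A.2, it suffices to show that $Q_t$ Mosco epi-converges to $Q+\iota_{\mathcal K}$. The lower bound follows from Lemma 2.1(i) and Proposition 2.11. For the upper bound, let $w\in\mathcal K$ with $Q(w)<\infty$, and let $\varepsilon>0$.

Cover $\Gamma_{\mathrm N}$ by countably many patches. By Lemma 2.8 and Proposition A.3(i), there is an open set $U\subset\Gamma$, of capacity less than $\varepsilon^2$, with the following properties:

- the conclusion of Lemma 2.8 holds in every patch;
- $w$ is continuous on $\Gamma\setminus U$, and every point of this set is a Lebesgue point of $w$;
- the exceptional set in (2.14) is contained in $U$.

The density assumption on $\Gamma_{\mathrm D}$ gives $w=0$ on $\Gamma_{\mathrm D}\setminus U$. Hence $G:=\{s\in\Gamma\setminus U\mid|w_\tau(s)|\ge\varepsilon\}$ is a compact subset of $\Gamma_{\mathrm N}$, and a finite union of regular sets. We claim that there is $c>0$ such that

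$$
|u_{0\tau}|\ge c\quad\text{on }G\cap\{u_{0\tau}\cdot w_\tau<0\}.\tag{2.17}
$$

Otherwise one of these regular sets contains points $x_i\to x$ with $u(x_i)\cdot w(x_i)<0$ and $u(x)=0$. By (2.14), $\rho(x,R)\to0$ as $R\to0$. For a suitably small fixed $R$, the hypotheses of Proposition 2.10 then hold at $x_i$ for all large $i$. Since $0<|u(x_i)|\le R$, we get $u(x_i)\cdot w(x_i)>0$, a contradiction.

Choose $\psi\in\mathrm H^{1/2}(\Gamma)$ with $0\le\psi\le1$, $\psi=1$ a.e. on $U$ and $\|\psi\|_{\mathrm H^{1/2}}\le\varepsilon$. Define

$$
z^\varepsilon:=(1-\psi)\,\min\{(|w_\tau|-\varepsilon)^+,\varepsilon^{-1}\}\,\frac{w_\tau}{|w_\tau|},\qquad w^\varepsilon:=w+\mathcal L(z^\varepsilon-w_\tau)\in\mathrm H .
$$

The radial truncation is $1$-Lipschitz and bounded by $\varepsilon^{-1}$, so $z^\varepsilon$ is bounded in $\mathrm H^{1/2}$. Also $z^\varepsilon\to w_\tau$ in $\mathrm L^2$. Thus $w^\varepsilon\rightharpoonup w$ in $\mathrm H$ as $\varepsilon\to0$.

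We have $z^\varepsilon=\zeta w_\tau$, where $0\le\zeta\le1$ and $\zeta=0$ a.e. outside $G$. Since $Q(w)<\infty$, the integrand $j_t(z^\varepsilon)$ vanishes a.e. on $\{u_{0\tau}=0\}$. Where $u_{0\tau}\ne0$, the inequality $\sqrt{A^2+B}\le A+B/(2A)$, valid for $A>0$ and $B\geq -A^2$, gives

$$
j_t(z)\le j(z)\ \text{ if }q\cdot z\ge0,\qquad j_t(z)\le\frac{g_0|z|^2}{2|u_{0\tau}|}\ \text{ for all }z .
$$

By (2.17), $j_t(z^\varepsilon)\le j(w_\tau)+g_0|w_\tau|^2/(2c)$, which is integrable. Dominated convergence yields $Q_t(w^\varepsilon)\to Q(w^\varepsilon)\le Q(w)$.

Thus the convex set $\{v\in\mathrm H\mid\limsup_{t\to0}Q_t(v)\le Q(w)\}$ contains every $w^\varepsilon$. By Mazur's lemma, its strong closure contains $w$. A diagonal argument provides $w_t\to w$ with $\limsup Q_t(w_t)\le Q(w)$. ∎

**Remark 2.13.** Apart from $\iota_{\mathcal K}$, the epi-derivative is the one postulated in [5]. If $Q(w)<\infty$, the equality in (2.14) holds automatically at the Lebesgue points of $w$ that are interior to the stick set $\{u_{0\tau}=0\}$ and satisfy $w_\tau\neq0$. Hence, in the setting of Theorem 2.12, the formula of [5] is valid whenever the boundary of the stick set in $\Gamma_{\mathrm N}$ has zero capacity.

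**Remark 2.14.** Under (H), the $\mathrm L^4$ hypothesis of [5] excludes partial slip. Indeed, together with Lemma 2.5, it bounds $\nabla\log(1+|u_{0\tau}|/\varepsilon)$ in $\mathrm L^1_{\mathrm{loc}}$ uniformly in $\varepsilon$. By Poincaré's inequality, each component of $\Gamma_{\mathrm N}$ then sticks everywhere or slips almost everywhere. Theorem 2.12 has no such restriction.

## 3 Application to optimal control

We keep the framework of Section 2 and fix loads $f,h$ in $\mathrm L^2$. As in [5, Section 3], let $g_1,g_2\in\mathrm L^\infty(\Gamma_{\mathrm N})$ and $\beta>0$, and set

$$
g(z):=g_1+zg_2,\qquad\mathrm V:=\{z\in\mathrm L^\infty(\Gamma_{\mathrm N})\mid\operatorname{ess\,inf}g(z)>0\},\qquad\mathcal J(z):=\tfrac12\|u(z)\|^2+\tfrac\beta2\|g(z)\|_{\mathrm L^2}^2 .
$$

Here $u(z)$ is the solution with threshold $g(z)$.

**Theorem 3.1.**

(i) *The functional $\mathcal J$ is convex and has a Lipschitz Fréchet differential on $\mathrm V$, given by*

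$$
\mathrm d\mathcal J(z)(\zeta)=\int_{\Gamma_{\mathrm N}}\zeta g_2\,\big(\beta g(z)-|u(z)_\tau|\big).
$$

(ii) *Let $h\in\mathrm{VMO}_{\mathrm{loc}}(\Gamma_{\mathrm N})$. At every $z\in\mathrm V$ and in every direction $\zeta\in\mathrm L^\infty(\Gamma_{\mathrm N})$, the state has a directional derivative $u'\in\mathrm H$, and*

$$
\lim_{t\to0^+}\frac{\mathrm d\mathcal J(z+t\zeta)(\zeta)-\mathrm d\mathcal J(z)(\zeta)}t=\beta\|\zeta g_2\|_{\mathrm L^2}^2+\|u'\|^2+2Q(u').
$$

(iii) *Suppose that $\Gamma_{\mathrm N}$ has a flat part, and let $g_1=1$ and $g_2=-1$. There exist $f\in\mathcal C^\infty(\overline\Omega)$ and $h\in\mathrm{BMO}$ for which neither the derivative nor the limit in* (ii) *exists at $z=0$ in the direction $\zeta=1$.*

*Proof.* Assertion (i) is the usual envelope argument for a compliance. By homogeneity of the friction term,

$$
\tfrac12\|u(z)\|^2=\max_{w\in\mathrm H}\Big(\langle F_0,w\rangle-\tfrac12\|w\|^2-\int_{\Gamma_{\mathrm N}}g(z)|w_\tau|\Big).
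$$

This is convex in $z$. Its increment from $z$ to $z+\zeta$ lies between $-\int\zeta g_2|u(z)_\tau|$ and $-\int\zeta g_2|u(z+\zeta)_\tau|$. Adding the two variational inequalities gives $\|u(z+\zeta)-u(z)\|\le C\|\zeta\|_{\mathrm L^2}$, and (i) follows.

For (ii), Theorem 2.12 provides $u'$. Since $Q(u')<\infty$, the derivative of $t\mapsto|u(z+t\zeta)_\tau|$ in $\mathrm L^2$ is $q\cdot u'_\tau$. Minimality of (2.16) along the ray through $u'$ gives

$$
-\int_{\Gamma_{\mathrm N}}\zeta g_2\,q\cdot u_\tau'=\|u'\|^2+2Q(u'),
$$

which proves the formula.

For (iii), take the data of Theorem 2.3 in class (a). Then $\mathrm d\mathcal J(t)(1)=\phi(u_t)-\beta(1-t)$, and Theorem 2.3(ii) applies. ∎

**Remark 3.2.** Assertion (i) recovers the gradient formula of [5, Theorem 3.3] without its two hypotheses. Assertion (iii) shows that, for general data in $\mathrm L^2$, this unconditional statement cannot be extended to second order.

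## A Notions from variational analysis, potential theory and elasticity

### A.1 Reminders from variational analysis

**Definition A.1.** Functionals $\Psi_t$ on a Hilbert space *Mosco epi-converge* to $\Psi$ if, for every $w$:

- $\liminf\Psi_t(w_t)\ge\Psi(w)$ whenever $w_t\rightharpoonup w$;
- $\limsup\Psi_t(w_t)\le\Psi(w)$ for some family $w_t\to w$.

Let each $\Phi(t,\cdot)$ be finite, convex and continuous. The function $\Phi$ is *twice epi-differentiable* at $u$ for $v\in\partial\Phi(0,\cdot)(u)$ if the functionals

$$
\Delta_t^2\Phi(u\mid v)(w):=\frac{\Phi(t,u+tw)-\Phi(t,u)-t\langle v,w\rangle}{t^2}
$$

Mosco epi-converge. The limit is denoted by $\mathrm D_e^2\Phi(u\mid v)$.

**Theorem A.2** ([2, Theorem 4.15]). *Let $u_t=\operatorname{prox}_{\Phi(t,\cdot)}(F_t)$. Suppose that $t\mapsto F_t$ is differentiable at $0$ and that $\mathrm D_e^2\Phi(u_0\mid F_0-u_0)$ exists and is proper. Then $t\mapsto u_t$ is differentiable at $0$, with $u_0'=\operatorname{prox}_{\mathrm D_e^2\Phi(u_0\mid F_0-u_0)}(F_0')$.*

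### A.2 Reminders from potential theory and harmonic analysis

The capacity of a subset of $\mathbb R^m$ or of $\Gamma$ is the infimum of $\|\psi\|_{\mathrm H^{1/2}}^2$ over the functions satisfying $\psi\ge1$ a.e. on a neighborhood of it. It is countably subadditive. *Quasi-everywhere* means outside a set of zero capacity.

**Proposition A.3.** *Let $m\in\{1,2\}$.*

(i) *Let $v\in\mathrm H^{1/2}(\mathbb R^m)$. On the complement of an open set of arbitrarily small capacity, the precise representative of $v$ is continuous and $(|v-v(x)|^3)_{x,r}\to0$ uniformly as $r\to0$.*

(ii) *Let $k\in\mathrm L^1(\mathbb R^m)$. On the complement of an open set of arbitrarily small capacity, $r^{1-m}\int_{B(x,r)}|k|\to0$ uniformly as $r\to0$.*

(iii) *Every compact set of positive capacity carries a nonzero positive measure in $\mathrm H^{-1/2}$. For positive measures supported in a fixed ball, $\|\omega\|_{\mathrm H^{-1/2}}^2$ is comparable to $\int\!\int_0^1s^{-m}\omega(B(x,s))\,\mathrm ds\,\mathrm d\omega(x)$.*

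For (i), see [1, Theorem 6.2.1]. For (iii), see [1, Sections 2.2 and 4.5].

When $m=1$, assertion (ii) is the absolute continuity of the integral. When $m=2$, choose $T_i$ so that $k_i:=(|k|-T_i)^+$ has integral at most $\varepsilon4^{-i}$. Let $U_i$ be the open set of all $x$ such that $\int_{B(x,r)}k_i>2^{-i}r$ for some $r\le1$. Balls of radius $r\le5$ have capacity $O(r)$, so Vitali's lemma bounds the capacity of $U_i$ by $C\varepsilon2^{-i}$. Outside $\bigcup_iU_i$ we have $r^{-1}\int_{B(x,r)}|k|\le\pi T_ir+2^{-i}$ for all $i$ and all $r\leq1$, which proves (ii).

The space BMO consists of the functions whose mean oscillation over balls is bounded. Its subspace VMO is defined by requiring that this oscillation tend to zero uniformly with the radius. We write $h\in\mathrm{VMO}_{\mathrm{loc}}(\Gamma_{\mathrm N})$ if $\chi h\in\mathrm{VMO}(\mathbb R^m)$ for every smooth $\chi$ with compact support in a chart of $\Gamma_{\mathrm N}$. This class contains all continuous functions.

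Fourier multipliers that are homogeneous of degree zero and smooth away from the origin are bounded on $\mathrm L^3$, $\mathrm H^{1/2}$ and BMO [18]. They preserve VMO, because VMO is the set of functions at which translation is continuous in BMO [14].

### A.3 Reminders from linear elasticity

**Proposition A.4** (see [13] and [10, Chapters 2 and 3]). *The Dirichlet-to-Neumann operator $\mathcal D$ of the Lamé system in $\Omega$ is an elliptic classical pseudodifferential operator of order one on $\Gamma$. In an adapted orthonormal frame, its principal symbol is the symbol of the corresponding half-space operator $\mathcal D_0$. If $\mathcal D_0U$ has tangential part $\sigma_\tau$ and normal part $\sigma_{\mathrm n}$, the Boussinesq–Cerruti formulas give*

$$
\Lambda U_\tau=\sigma_\tau+\frac{1-2\nu}{2(1-\nu)}\,\mathcal R\sigma_{\mathrm n},\tag{A.1}
$$

*where $\Lambda$ is defined in* (2.7) *and $\mathcal R$ is the vector Riesz transform, with symbol $-i\xi/|\xi|$.*
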